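# Short Proofs of Linear Memory for Self-Dictionary Separable Nonnegative Matrix Factorization: A Chord-Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex self-dictionary formulations of separable nonnegative matrix factorization (NMF) use an $N\times N$ variable to find $K$ anchor columns among $N$ samples. Nguyen, Fu, and Wu gave conditions under which the Frank-Wolfe (FW) algorithm writes only to the anchor rows of this variable, so that $O(KN)$ memory suffices despite noise. Their guarantee has an unregularized and a regularized version, whose proofs use five supplementary lemmas. This note proves both versions in full, with one elementary estimate in place of those lemmas. The unregularized version reduces to one chain of inequalities. The regularized version follows from a stronger statement about arbitrary data matrices, in which the fitting term is controlled by the Cauchy-Schwarz inequality alone. The accompanying noiseless and identifiability theorems also receive short proofs, the latter with a smaller error bound.

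**Index Terms:** Separable nonnegative matrix factorization, self-dictionary, Frank-Wolfe algorithm, memory complexity.

## I. Introduction

In nonnegative matrix factorization (NMF), one looks for $K$ nonnegative vectors whose nonnegative combinations approximate the $N$ columns of a data matrix $X$. The general problem is NP-hard [2]. It becomes tractable under *separability* [3], [4], which says that the $K$ vectors occur, up to noise, among the data columns. These columns are called anchors.

Anchors can be extracted one at a time by greedy methods [5], or jointly by convex programs that fit $X\approx XC$ with a row-sparse $C$ [6], [7]. The convex programs are provably robust [8], [9] and remain under development [10], [11]. Their drawback is that $C$ has $N^2$ entries.

Nguyen, Fu, and Wu [1] addressed this with the Frank-Wolfe (FW) algorithm [12], which activates at most one new entry per column in each step. Their main result is that, under stated conditions on the noise, every activated entry lies in an anchor row. This is [1, Theorem 2] for plain least squares and [1, Theorem 4] for a regularized objective. An earlier support guarantee for FW, for incoherent dictionaries, appears in [13]. We know of no proofs of the two theorems other than the original ones.

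**Contributions.** Call the difference of two points in the convex hull of the data a *chord*. When FW compares two coordinates of the least-squares gradient at a feasible point, it evaluates the inner product of two chords. We estimate that inner product directly.

- **The Unregularized Guarantee.** We prove [1, Theorem 2] by one chain of inequalities. The idea of weighing a margin against the noise comes from [1]. Its five-term analysis of each gradient coordinate and its splitting around a second smallest entry [1, Lemmas 3 and 4] are no longer needed.

- **The Regularized Guarantee, Without the Model.** We show that a sufficiently large penalty keeps zero rows at zero for *any* data matrix, and deduce [1, Theorem 4]. We keep the comparison of two softmax weights used in [1]. The decomposition of the gradient into signal and noise, the norm bound on a truncated simplex, and the block-matrix eigenvalue computation [1, Lemmas 4, 6, and 7] are replaced by a bound on the diameter of the data.

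- **The Companion Results.** We also prove [1, Theorems 1 and 3]. A first-order optimality argument sharpens the latter. Neither is needed for the two main guarantees.

Theorems are numbered as in [1]. No proof below relies on a cited result.

**Notation.** We write $x_\ell$ for column $\ell$ of $X$, $x_{n,\ell}$ for an entry, and $X(n,:)$ for row $n$, and likewise for other matrices. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Unit coordinate vectors are $e_k$, and $[N]=\{1,\dots,N\}$. The extreme singular values of $W$ are $\sigma_{\max}$ and $\sigma_{\min}$.

## II. Problem Statement

The data follow the model

$$X=WH+V,\qquad H\ge0,\qquad \mathbf 1^\top H=\mathbf 1^\top, \tag{1}$$

where $W\in\mathbb R^{M\times K}$, $H\in\mathbb R^{K\times N}$, and $V$ is noise. We never use nonnegativity of $W$.

### A. Separable NMF

**Assumption 1 (Separability).** There is an index set $\mathcal K$ with $H(:,\mathcal K)=I_K$.

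We relabel the samples so that $\mathcal K=[K]$ and $h_k=e_k$ for $k\in\mathcal K$.

**Definition 1.** Set

$$\gamma=\max_k\|w_k\|,\qquad \delta=\max_n\|v_n\|,\qquad d=\max_{k\in\mathcal K,\ n\notin\mathcal K}h_{k,n},\qquad D=\max_{m,n}\|x_m-x_n\|,$$

with $d=0$ if $N=K$.

The first three quantities are those of [1], and $D$ is the diameter of the data. The matrix $H$ has no repeated unit vector exactly when $d<1$.

### B. The Self-Dictionary Variable and Its Memory Cost

Call $C\in\mathbb R^{N\times N}$ *feasible* if $C\ge0$ and $\mathbf 1^\top C=\mathbf 1^\top$. Say that $C$ is *supported on* $\mathcal K$ if all rows outside $\mathcal K$ vanish. The target is

$$C^\star=\begin{bmatrix}H\\0\end{bmatrix},$$

whose nonzero rows reveal the anchors. A matrix supported on $\mathcal K$ takes $O(KN)$ memory. The task is therefore to show that the iterates keep this support.

## III. The Unregularized Frank-Wolfe Method

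### A. Preliminaries

Consider the problem

$$\min_{C\text{ feasible}}\ \tfrac12\|X-XC\|_{\rm F}^2. \tag{2}$$

FW treats the columns independently. Fix $\ell$, and write $c^t=c_\ell^t$ and $r^t=Xc^t-x_\ell$. Step $t$ is

$$j\in\arg\min_{n\in[N]}\langle x_n,r^t\rangle,\qquad c^{t+1}=\frac{t}{t+2}\,c^t+\frac{2}{t+2}\,e_j. \tag{3}$$

Ties may be broken arbitrarily. A run starts either from $C^0=0$, in which case all later iterates are feasible, or from a feasible matrix at some time $t_0\ge0$. Accumulating $X^\top r^t$ one row of $X$ at a time takes only $O(N)$ workspace.

The selection rule says that

$$\langle x_j-x_k,\ r^t\rangle\le0\qquad\text{for every }k\in[N]. \tag{4}$$

Taking $k$ to be an anchor will control the support. Taking $k=\ell$ gives convergence. Convergence of FW is standard [14], and we include a proof in the style of Novikoff's perceptron argument [15] for completeness.

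**Fact 1.** Under (3), $\|r^t\|=O(t^{-1/2})$.

*Proof:* With $a_t=t(t+1)/2$, the update reads

$$a_{t+1}c^{t+1}=a_tc^t+(t+1)e_j. \tag{5}$$

Thus $a_{t+1}r^{t+1}=a_tr^t+(t+1)(x_j-x_\ell)$. The two summands have a nonpositive inner product by (4). So $\|a_tr^t\|^2$ grows by at most $(t+1)^2D^2$ in step $t$, and is $O(t^3)$. ∎

### B. Warm-up: The Noiseless Case

For the column under consideration, put $q^t=W^\top W(Hc^t-h_\ell)\in\mathbb R^K$.

**Theorem 1 (Noiseless Case, Memory Efficiency).** *Let Assumption 1 hold, with $\operatorname{rank}(W)=K$, $d<1$, and $V=0$. Run (3) from $C^0=0$, freezing a column if its residual becomes zero. Suppose that $q^t$ has a unique smallest entry whenever a column is updated. Then every $C^t$ is supported on $\mathcal K$, and $C^t\to C^\star$.*

See Appendix A for the proof.

### C. The Noisy Case

Put $\varepsilon=(2\gamma+2\delta)^2-(2\gamma)^2$. Both noise conditions in [1] are upper bounds on $\varepsilon$, because

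$$\delta\le\sqrt{\gamma^2+u}-\gamma\quad\Longleftrightarrow\quad\varepsilon\le4u. \tag{6}$$

The following is the only estimate on the noise that we need.

**Lemma 1.** *If $\|z\|_1\le2$ and $\|z'\|_1\le2$, then*

$$\|Xz-WHz\|\le2\delta,\qquad \big|\langle Xz,Xz'\rangle-\langle WHz,WHz'\rangle\big|\le\varepsilon. \tag{7}$$

*Proof:* The columns of $WH$ are convex combinations of the $w_k$, so they have norm at most $\gamma$. Hence $Xz=WHz+Vz$ with $\|WHz\|\le2\gamma$ and $\|Vz\|\le2\delta$, and likewise for $z'$. By Cauchy-Schwarz, the inner products differ by at most $2(2\gamma)(2\delta)+(2\delta)^2=\varepsilon$. ∎

**Theorem 2 (Noisy Case, Memory Efficiency).** *Let Assumption 1 hold, with $\operatorname{rank}(W)=K$ and $d<1$, and let $\nu,\eta>0$. Run (3) from $C^0=0$ or from a feasible matrix supported on $\mathcal K$. Stop each column as soon as $\|r^t\|\le\eta+2\delta$. Suppose that, whenever a column is updated, the index $k$ of the smallest entry of $q^t$ satisfies*

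$$q_i^t-q_k^t\ge\nu\|Hc^t-h_\ell\|\qquad\text{for all }i\ne k. \tag{8}$$

*Suppose also that*

$$\delta\le\sqrt{\gamma^2+\frac{\nu\eta(1-d)}{4\sigma_{\max}}}-\gamma. \tag{9}$$

*Then every $C^t$ is supported on $\mathcal K$, and so takes $O(KN)$ memory. The algorithm terminates, and its output satisfies*

$$\|H\widehat c_\ell-h_\ell\|\le\frac{\eta+4\delta}{\sigma_{\min}}\qquad\text{for all }\ell. \tag{10}$$

See Appendix B for the proof. Condition (8) is the gap condition of [1] with its denominator cleared. The noise bound (9) and the error bound (10) are exactly those of [1].

## IV. The Regularized Frank-Wolfe Method

To dispense with (8), the authors of [1] penalize the row maxima of $C$, smoothed as in [16]. For $\lambda\ge0$ and $\mu>0$, their problem is

$$\min_{C\text{ feasible}}\ \tfrac12\|X-XC\|_{\rm F}^2+\lambda\Phi_\mu(C),\qquad \Phi_\mu(C)=\sum_{n=1}^N\mu\log\Big(\frac1N\sum_{i=1}^N\exp(c_{n,i}/\mu)\Big). \tag{11}$$

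The mean of $N$ positive numbers lies between their maximum and $1/N$ times their maximum. For feasible $C$, this gives

$$\Phi_\mu(C)\le\sum_n\|C(n,:)\|_\infty\le\Phi_\mu(C)+\mu N\log N. \tag{12}$$

The gradient of the objective in (11) has entries

$$g_{n,\ell}=\langle x_n,Xc_\ell-x_\ell\rangle+\lambda y_{n,\ell},\qquad y_{n,\ell}=\frac{\exp(c_{n,\ell}/\mu)}{\sum_i\exp(c_{n,i}/\mu)}. \tag{13}$$

FW now selects $j_\ell\in\arg\min_n g_{n,\ell}$ for each $\ell$, and moves $c_\ell$ toward $e_{j_\ell}$ as in (3).

### A. Identifiability of $\mathcal K$

**Definition 2.** For $K\ge2$, let $\kappa$ be the smallest distance from a column of $W$ to the convex hull of the other columns.

Full column rank of $W$ implies $\kappa>0$.

**Theorem 3 (Identifiability).** *Let Assumption 1 hold, with $\operatorname{rank}(W)=K\ge2$, $d<1$, and $\lambda>0$. Put*

$$\beta=\frac{\sqrt\lambda+2\delta}{\kappa(1-d)}.$$

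*Every optimal solution $C$ of (11) satisfies*

$$\|C(n,:)\|_\infty>1-\beta\qquad(n\in\mathcal K), \tag{14a}$$

$$\|C(n,:)\|_\infty\le\frac{2(N-K)\delta^2}{\lambda}+\mu N\log N+K\beta\qquad(n\notin\mathcal K). \tag{14b}$$

See Appendix C for the proof. The version in [1] assumes $\delta^2\le\rho\|V\|_{\rm F}^2/N$ and has this upper bound in place of $\delta^2$ in (14b). Its $\beta$ has $\sqrt{4\rho(1-K/N)\|V\|_{\rm F}^2+2\lambda K}$ in place of $\sqrt\lambda$. Both substitutions weaken the conclusions, so Theorem 3 implies that version.

### B. Memory Efficiency

If the columns of $C$ are not all equal, let $\psi(C)$ be the smallest positive difference between two entries in a common row of $C$.

**Theorem 4 (Regularized Case, Memory Efficiency).** *Let Assumption 1 hold, with $\operatorname{rank}(W)=K$. Let $C^t$ be an FW iterate for (11) that is supported on $\mathcal K$ and has a nonconstant row. Put $\psi=\psi(C^t)$, and suppose that $\delta\le\sqrt{\gamma^2+\upsilon}-\gamma$, where*

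$$4\upsilon=\lambda\Big(\frac1N-\exp(-\psi/\mu)\Big)-\frac{d'^2+2d'+5}{2}\,\sigma_{\max}^2, \tag{15}$$

$$d'=\sqrt{\max\Big\{2\big(d-\tfrac12\big)^2+\tfrac12,\ \ 2\big(\tfrac12-\tfrac1K\big)^2+\tfrac12\Big\}}.$$

*Then FW selects $j_\ell\in\mathcal K$ for every $\ell$. In particular, $C^{t+1}$ is supported on $\mathcal K$.*

This is the statement of [1], since $\sigma_{\max}^2=\lambda_{\max}(W^\top W)$ and zero rows do not affect $\psi$. Appendix D deduces it from the next proposition, which does not assume the model (1).

**Proposition 1 (Zero Rows Stay Zero).** *Let $X$ be any real matrix, and let $C$ be feasible with columns that are not all equal. If $\psi=\psi(C)$ satisfies*

$$\lambda\Big(\frac1N-\exp(-\psi/\mu)\Big)>D^2, \tag{16}$$

*then the FW step for (11) at $C$ selects no zero row of $C$.*

*Proof:* Fix $\ell$, and let row $j$ be zero, so that $y_{j,\ell}=1/N$. Choose a column $c_i\ne c_\ell$. The two columns have the same sum, so $c_{k,i}>c_{k,\ell}$ for some $k$, and the difference is at least $\psi$. Keeping only the $i$th term of the denominator in (13) gives $y_{k,\ell}\le\exp(-\psi/\mu)$.

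The chords $x_j-x_k$ and $Xc_\ell-x_\ell=\sum_nc_{n,\ell}(x_n-x_\ell)$ have length at most $D$. By Cauchy-Schwarz,

$$\begin{aligned}g_{j,\ell}-g_{k,\ell}&=\langle x_j-x_k,\ Xc_\ell-x_\ell\rangle+\lambda(y_{j,\ell}-y_{k,\ell})\\&\ge-D^2+\lambda\Big(\frac1N-\exp(-\psi/\mu)\Big)>0.\end{aligned}$$

Hence $j$ is not selected. ∎

Condition (16) can be checked from the data and the current iterate, without knowing $W$, $H$, or $V$. The proposition also explains Theorem 4: the penalty confines the step to whichever rows are already active, whether or not they are anchors.

Theorem 4 concerns a single step. To apply it along a warm-started run, one can use the argument of [1, Proposition 1], which we recall. By (5), $a_tC^t-a_{t_0}C^{t_0}$ has integer entries. Suppose that some of the numbers $a_{t_0}(c^{t_0}_{n,i}-c^{t_0}_{n,i'})$ are not integers, and let $\xi$ be the least distance from those numbers to $\mathbb Z$. Then every $C^t$ has a nonconstant row, and $\psi(C^t)\ge\xi/a_t$.

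Here, as in [1], Theorems 3 and 4 are informative for different values of $\lambda$. The hypothesis of Theorem 4 forces $\lambda>2N\sigma_{\max}^2$, while $\kappa\le\|w_1-w_2\|\le\sqrt2\,\sigma_{\max}$. Thus $\beta>1$ in that range.

## V. Conclusion

Both linear-memory guarantees of Nguyen, Fu, and Wu follow from estimating an inner product of two chords. Without regularization, the gap condition makes this inner product too large for the noise to change its sign. With regularization, its size is at most the squared diameter of the data, and the penalty outweighs it. The second argument needs no factorization model and gives a weaker sufficient condition that can be checked during a run.

## Appendix A: Proof of Theorem 1

Let $j$ be the selected index, and let $k\in\mathcal K$ index the smallest entry of $q^t$. By (4),

$$0\ge\langle x_j-x_k,r^t\rangle=\sum_{i\ne k}h_{i,j}(q_i^t-q_k^t).$$

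Each difference in the sum is positive. Hence $h_j=e_k$, and $d<1$ gives $j=k$. The iterates are therefore supported on $\mathcal K$, so $r^t=W(c^t(\mathcal K)-h_\ell)$. This residual either reaches zero or tends to zero by Fact 1. Since $W$ has full column rank, $c^t\to c_\ell^\star$. ∎

## Appendix B: Proof of Theorem 2

Fix $\ell$ and put $z=c^t-e_\ell$. Then $\|z\|_1\le2$, $r^t=Xz$, and $Hz=Hc^t-h_\ell$. By Lemma 1, $\|r^t\|$ and $\|WHz\|$ differ by at most $2\delta$.

The column stops by Fact 1. At that time $\sigma_{\min}\|Hz\|\le\|WHz\|\le\eta+4\delta$, which is (10). At every earlier time, $\sigma_{\max}\|Hz\|\ge\|WHz\|>\eta$.

At such an earlier time, let $k\in\mathcal K$ index the smallest entry of $q^t=W^\top WHz$. For every $j\notin\mathcal K$,

$$\begin{aligned}
\langle x_j-x_k,r^t\rangle+\varepsilon
&\ge\langle W(h_j-e_k),WHz\rangle&&\text{by Lemma 1 with }z'=e_j-e_k\\
&=\sum_{i\ne k}h_{i,j}(q_i^t-q_k^t)&&\text{since }\mathbf 1^\top h_j=1\\
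&\ge(1-d)\,\nu\,\|Hz\|&&\text{by (8) and }h_{k,j}\le d\\
&>(1-d)\,\nu\eta/\sigma_{\max}\\
&\ge\varepsilon&&\text{by (9) and (6).}
\end{aligned}$$

So $j$ violates (4) and is not selected. The support therefore stays in $\mathcal K$. ∎

## Appendix C: Proof of Theorem 3

Fix $k\in\mathcal K$. At an optimum, moving $c_k$ toward $e_k$ cannot decrease the objective, so $\langle g_k,e_k-c_k\rangle\ge0$. By (13), this says that

$$\|Xc_k-x_k\|^2\le\lambda\langle y_k,e_k-c_k\rangle<\lambda,$$

where the last step uses $0<y_{n,k}\le1$. Lemma 1 then gives $\|WHc_k-w_k\|<\sqrt\lambda+2\delta$.

We convert this into a bound on $c_{k,k}$ by an argument of Gillis and Luce [8], also used in [1]. Write $Hc_k=(1-s)e_k+s\theta$, where $\theta$ is a probability vector with $\theta_k=0$. Then

$$s=\sum_{n\ne k}(1-h_{k,n})c_{n,k}\ge(1-d)(1-c_{k,k}),\qquad \|WHc_k-w_k\|=s\|W\theta-w_k\|\ge s\kappa.$$

Hence $c_{k,k}>1-\beta$, which proves (14a).

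For (14b), compare $C$ with $C^\star$, as in [1]. The anchor columns of $C^\star$ have zero residual. Its other columns have residual norm at most $2\delta$ by Lemma 1, because $HC^\star=H$. Also, $\Phi_\mu(C^\star)\le K$ by (12). Optimality gives $\lambda\Phi_\mu(C)\le2(N-K)\delta^2+\lambda K$, so by (12),

$$\sum_n\|C(n,:)\|_\infty\le\frac{2(N-K)\delta^2}{\lambda}+K+\mu N\log N.$$

Subtracting the $K$ anchor terms, each larger than $1-\beta$, proves (14b). ∎

## Appendix D: Proof of Theorem 4

Two probability vectors are at squared distance at most $2$. Lemma 1 with $z=z'=e_m-e_n$ therefore gives $D^2\le2\sigma_{\max}^2+\varepsilon$. By (6), $\varepsilon\le4\upsilon$. The coefficient $(d'^2+2d'+5)/2$ in (15) exceeds $2$, and $\sigma_{\max}>0$, so

$$D^2\le2\sigma_{\max}^2+4\upsilon<\lambda\Big(\frac1N-\exp(-\psi/\mu)\Big).$$

This is (16). Since $C^t$ has a nonconstant row, it is not the zero start, so it is feasible and its columns are not all equal. Its rows outside $\mathcal K$ are zero, and Proposition 1 shows that none of them is selected. ∎
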